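# Worst-Case Efficiency of Inverse Probability Weighting for Mean Time in Range: A Factor of Four, an Iterated Logarithm, and a Logarithm

Claude

*Autonomous unpublished manuscript*

## Summary

Hospital discharge cuts short the record of a continuous glucose monitor, and its timing may depend on that record. Yu, Umpierrez and Peng (2024) estimate mean time in range by inverse probability weighting under a Cox model for discharge. We study the factor by which any other estimator can lower the worst-case asymptotic variance of theirs. The discharge mechanism is held fixed, and the worst case is over all glucose distributions.

We assume equally spaced readings with finitely many possible values, weights evaluated at the reading times, a correctly specified Cox model, and probability at least $\nu$ of staying until the last reading. Without intermittent gaps, the factor is at most $4$ for non-informative discharge. It is $O\{\log^*(1/\nu)\}$, where $\log^*$ is the iterated logarithm, when the covariate is average glucose so far and its coefficient is fixed. It is at most $1+\log(1/\nu)$ for arbitrary summaries of the glucose history. Explicit examples show that the constant $4$ and both orders are sharp as $\nu\to0$. The logarithmic order is reached when the covariate is maximum glucose so far.

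## 1. Introduction

Continuous glucose monitoring (CGM) records a patient's glucose every few minutes. Its main summary is time in range (TIR), the fraction of a fixed period that glucose spends in a target range. Many hospital patients go home before the period ends, and those with good glucose control may leave sooner.

Yu, Umpierrez and Peng (2024) handle this by estimating the in-range probability at each time with normalized inverse probability weights and then averaging over time. The weights come from a Cox model for discharge. Their suggested covariates include the average and the maximum of earlier readings. They prove consistency and asymptotic normality, and have since built a prediction method on the estimator (Yu et al., 2026). The estimator needs no model for the glucose process. It is therefore natural to ask whether another estimator could guarantee much better precision over all glucose processes.

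Earlier work addresses related questions. The efficiency bound at a given distribution is classical for censored data (Robins and Rotnitzky, 1992; van der Laan and Robins, 2003). Bang and Tsiatis (2000) study cumulative outcomes, Jiang and Li (2016) give an analogous bound for sequential decisions, and Berrett (2024) treats non-monotone patterns. Liu, Bacon and Brunskill (2020) compare sequential weighting schemes with one another. The closest minimax results concern a single stage of selection. Wang, Agarwal and Dudík (2017) show that inverse weighting is minimax up to a constant in contextual bandits with continuous contexts. Aronow and Lopatto (2026) prove exact minimaxity of a centered version among unbiased estimators, for bounded outcomes under pairwise independent sampling. We know of no corresponding comparison when dropout depends on the outcome history.

In this work we make that comparison, and find that optimality up to a constant fails. Let $\kappa$ be the worst-case asymptotic variance of the weighted estimator divided by the minimax variance. Let $\nu$ be a lower bound on the probability of staying until the last reading. In the model of Section 2, with no intermittent gaps, the answer depends on the Cox covariate.

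| Covariate | Bound for every baseline hazard | Attained by an example as $\nu\to0$ |
|---|---|---|
| None | $\kappa\le4$ | $\kappa\to4$ |
| Running average, fixed coefficient | $\kappa=O\{\log^*(1/\nu)\}$ | $\kappa\asymp\log^*(1/\nu)$ |
| Any summary of the history | $\kappa\le1+\log(1/\nu)$ | $\kappa\asymp\log(1/\nu)$, for the running maximum |

The last two examples work for every negative coefficient, however close to zero. In both, an explicit estimator that uses the same fitted Cox model achieves the improvement.

Section 2 defines the model and the benchmark. Section 3 limits the possible improvement, Section 4 presents the examples, and Section 5 contains remarks. All proofs are in Appendix A.

## 2. The Estimator and Its Benchmark

### 2.1 Data and notation

Scale the monitoring period to $[0,1]$. Readings $Y=(Y_1,\dots,Y_K)$, with $K\ge2$, are scheduled at times $t_k=(k-1)/K$. They take values in a finite set $\mathcal Y\subset[0,1]$, scaled so that $0\in\mathcal Y$. The law $P$ of $Y$ is unrestricted. Write $u_k=1-t_k$ for the time remaining, with $u_{K+1}=0$.

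The target range $G$ is a nonempty proper subset of $\mathcal Y$. Put
$$X_k=I(Y_k\in G),\qquad p_k=E(X_k),\qquad W=K^{-1}\sum_{k=1}^KX_k,\qquad \mu_W=E(W).$$
Complementing $G$ replaces $\mu_W$ by $1-\mu_W$, so we may assume $0\notin G$. Let $g>0$ be the distance between $G$ and $\mathcal Y\setminus G$.

Let $C$ be the discharge time, followed until $t_K$, and let $\delta_k^*$ indicate that the sensor works at $t_k$. Reading $k$ is observed when $\delta_k=\delta_k^*I(C\ge t_k)$ equals one. We use process versions of the assumptions of Yu et al. (2024).

(M1) The vector $\delta^*$ is independent of $(Y,C)$, and $q_k=E(\delta_k^*)\ge q>0$ for all $k$.

(M2) Given $Y=y$, the hazard of $C$ on $(t_k,t_{k+1}]$, for $k<K$, is $\lambda_0(t)\exp\{\eta_k(y)\}$. Here $\eta_k=\beta^\top Z_k$, and $Z_k$ is a known function of $(y_1,\dots,y_k)$.

The covariates $Z_k$ are available until discharge, and the data come from $n$ independent patients. With $\Lambda_0(t)=\int_0^t\lambda_0$ and $\lambda_j=\Lambda_0(t_{j+1})-\Lambda_0(t_j)$, the inverse probability weights are
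$$w_k(y)=\frac1{\Pr(C\ge t_k\mid Y=y)}=\exp\Big\{\sum_{j<k}\lambda_je^{\eta_j(y)}\Big\}.$$
Note that $w_1=1$ and that $w_k$ depends only on $y_1,\dots,y_{k-1}$. A *design* consists of $K$, the functions $Z_k$, the parameters $(\beta,\lambda_0)$, and the law of $\delta^*$.

### 2.2 Estimation of mean TIR

Let $\widehat w_{ik}$ be the weight of patient $i$ computed from the partial likelihood and Breslow estimators. We evaluate the estimator of Yu et al. (2024) at the reading times, so that each recorded reading counts in full:
$$\widehat\mu_W=\frac1K\sum_{k=1}^K\frac{\sum_i\delta_{ik}\widehat w_{ik}X_{ik}}{\sum_i\delta_{ik}\widehat w_{ik}}.$$
Call $P$ *regular* if the limiting information matrix of the partial likelihood is nonsingular. Without covariates, every law is regular. We consider only designs that have a regular law. For regular $P$, let $\sigma_W^2(P)$ be the asymptotic variance of $n^{1/2}(\widehat\mu_W-\mu_W)$.

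For a fixed design, define
$$V=\liminf_{n\to\infty}\ n\inf_T\sup_PE_P(T-\mu_W)^2,\qquad \kappa=\frac{\sup_{P\text{ regular}}\sigma_W^2(P)}{V}.$$
The infimum is over all estimators $T$, including biased and nonlinear ones and those that know the design. An upper bound on $\kappa$ is thus a lower bound on the worst-case risk of every competitor.

## 3. Asymptotic Theory

Let $\omega_0=1$ and $\omega_{i+1}=\exp(\omega_i)$. The iterated logarithm is $\log^*x=\min\{i\ge0:\omega_i\ge x\}$. We use two conditions.

(C1) $w_K(y)\le1/\nu$ for all $y$, where $0<\nu\le1$.

(C2) There is $L\ge1$ such that, for all $k$ and $1\le m\le K$, we have $|\eta_k(y)-\eta_k(y')|\le Lu_m$ whenever $y$ and $y'$ agree in their first $m-1$ coordinates.

Condition (C1) is the usual positivity assumption. Condition (C2) says that the last fraction $u$ of the record can move the log hazard by at most $Lu$. The running average satisfies it with $L=\max(1,|\beta|)$, because $(k-m+1)/k\le u_m$. The previous-day average used in the simulations of Yu et al. (2024) satisfies it with $L=\max(1,7|\beta|)$ over seven days. The running maximum satisfies it with $L=\max(1,K|\beta|)$, which grows with the number of readings.

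**Theorem 1.** *Assume (M1), (M2) and (C1).*

*(a) If no weight $w_k(y)$ depends on $y$, then $\kappa\le4/q$.*

*(b) If (C2) holds, then $\kappa\le\{8+8\log L+16e^2\log^*(1/\nu)\}/q$.*

*(c) In all cases, $\kappa\le\{1+\log(1/\nu)\}/q$.*

Direct comparison with complete data gives only $\kappa\le1/(q\nu)$. For $q=1$ and $\nu=0.05$, part (c) lowers this from $20$ to less than $4$. In large samples, no estimator can then halve the worst-case standard error, whatever the covariates and the number of readings.

The proof of (a) uses a single two-state Markov chain that is nearly least favorable for every non-informative design. For (b), suppose a fraction $u$ of the period remains. Changing the remaining readings alters the hazard by a relative amount $O(u)$, so discharge is nearly non-informative until the cumulative hazard has grown by about $1/u$. In the critical case, where the weights grow like $u^{-2}$, the time remaining is by then exponentially small in $1/u$. About $\log^*(1/\nu)$ such stretches cover the period.

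## 4. Examples Attaining the Bounds

### 4.1 Set-ups

Throughout this section $q=1$. Let $\ell(t)=-\log(1-t)$ and take
$$\Lambda_0(t)=2\ell(t)+\log f\{\ell(t)\}.\tag{1}$$
The function $f$ is either the constant $1$ or
$$f_*(x)=1\quad(0\le x\le1),\qquad f_*(x)=f_*(\log x)/x\quad(x>1).$$
Thus $f_*(x)=1/(x\log x\log\log x\cdots)$, keeping only factors that exceed one. We borrow this form from universal coding of the integers (Elias, 1975; Rissanen, 1983). For both choices, $\lambda_0(t)$ lies between $1/(1-t)$ and $2/(1-t)$; see Appendix A.4.

Fix $\alpha>0$ and consider three designs.

(I) There is no covariate, and $f=1$.

(II) $Z_k=k^{-1}\sum_{j\le k}Y_j$, $\beta=-\alpha$, and $f=f_*$.

(III) $Z_k=\max_{j\le k}Y_j$, $\beta=-\alpha$, and $f=1$.

In (II) and (III), high glucose delays discharge. Neither the baseline hazard nor the coefficient depends on $K$. The best constant in (C1) is $\nu=\exp\{-\Lambda_0(t_K)\}$, which lies in $[K^{-2},K^{-1}]$.

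### 4.2 Results

Let $c=1-e^{-\alpha g/2}$. Define the unnormalized, or Horvitz–Thompson, estimator
$$\widetilde\mu_W=(nK)^{-1}\sum_{i,k}\delta_{ik}\widehat w_{ik}X_{ik}.$$

**Theorem 2.** *Fix $\mathcal Y$, $G$ and $\alpha>0$.*

*(a) In design (I), $\kappa\to4$ as $K\to\infty$.*

*(b) In designs (II) and (III), for every $K$, both $V$ and the asymptotic variance of $\widetilde\mu_W$ at any regular law are at most $6+2/c$. However, there is a regular law with*
$$\sigma_W^2\ge\frac{\log^*K-34}{16e^{\alpha}}\ \text{ in (II)},\qquad \sigma_W^2\ge\frac{\log K-33}{16e^{\alpha}}\ \text{ in (III)}.$$

*(c) As $K\to\infty$, $\kappa\asymp\log^*(1/\nu)$ in (II) and $\kappa\asymp\log(1/\nu)$ in (III).*

The examples also show that the dependence on $L$ in Theorem 1(b) has the right order.

**Corollary 1.** *Let $L\ge1$ and $\nu\le1/4$. Over all designs with $q=1$ that satisfy (M2), (C1) and (C2),*
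$$\sup\kappa\ \asymp\ \min\{\log(1/\nu),\ \log L+\log^*(1/\nu)\},$$
*with constants depending only on $g$.*

### 4.3 Other weighted estimators

Theorem 2 might suggest that normalization causes the loss. To examine this, consider for $\xi\in\mathbb R^K$ the estimators
$$\widehat\mu_\xi=\frac1K\sum_k\Big\{\xi_k+\frac1n\sum_i\delta_{ik}\widehat w_{ik}(X_{ik}-\xi_k)\Big\}.$$
The choice $\xi=0$ gives $\widetilde\mu_W$, and $\xi_k=p_k$ gives $\widehat\mu_W$ to first order. A data-driven centering, in the spirit of Khan and Ugander (2023), is also first-order equivalent to some $\widehat\mu_\xi$ if it converges in probability to a constant vector.

Let (II′) and (III′) be designs (II) and (III) with $Y_j$ replaced by $|Y_j-Y_1|$ in the covariate. In these designs, unstable glucose delays discharge.

**Theorem 3.** *(a) In designs (II′) and (III′) with $K\ge3$, we have $V\le7+2/c$. There is a regular law at which every $\widehat\mu_\xi$ has asymptotic variance at least $(\log^*K-2)/6$ in (II′), and at least $(\log K-1)/6$ in (III′).*

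*(b) There is a sequence of designs satisfying (M2) and (C1), with $q=1$ and $\nu\to0$, along which $\kappa\ge\{1/4-o(1)\}\log(1/\nu)$.*

Thus no centering that is common to all patients removes the loss in general, even if it is chosen with knowledge of $P$. In these examples the loss is removed by centering each patient at that patient's first reading.

## 5. Remarks

The examples lose efficiency because patients who stay near one particular trajectory are discharged fastest and so receive the largest weights. Their future readings are nearly predictable for as long as those weights keep growing at the fastest rate. Weighting each time point separately, with a common centering, does not in general exploit this.

Several limits should be noted. The leading constant of the logarithmic bound is located only between $1/4$ and $1$, and we do not claim that the factor $1/q$ is sharp. The constants in Theorem 1(b) are large, so part (c) is numerically better at any realistic $\nu$. The sample size tends to infinity before the design varies. Finally, $\kappa$ compares worst cases. At a particular glucose law, an efficient estimator may gain more than a factor $\kappa$.

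## Appendix A: Proofs

Write $\overline w_k=\max_yw_k(y)$, and fix some $y^*\in G$. For an index $k$, put $r=K-k+1$ and
$$d_k=u_k^2-u_{k+1}^2=(2r-1)/K^2.$$

### A.1 Variance with fitted weights

Let $U=(U_1,\dots,U_K)$ be a function of $(Y,\delta^*)$, and define
$$T_n(U)=\frac1{nK}\sum_{i,k}I(C_i\ge t_k)\widehat w_{ik}U_{ik},\qquad R_k=\frac1K\sum_{j\ge k}U_j,\qquad R_{K+1}=0.$$
Let $w(t)=1/\Pr(C\ge t\mid Y)$. On $(t_k,t_{k+1}]$, set $Z(t)=Z_k$ and $h(t)=w(t)R_{k+1}$. We use the inner product
$$\langle h,h'\rangle=E\int_0^{t_K}hh'\,w^{-1}e^{\beta^\top Z}\,d\Lambda_0.$$
The next lemma is a case of the known projection formula for estimated censoring weights (Robins and Rotnitzky, 1992; van der Laan and Robins, 2003).

**Lemma 1.** *At a regular law, $n^{1/2}\{T_n(U)-ER_1\}$ is asymptotically normal with mean zero and variance*
$$\operatorname{Var}(R_1)+\min_{a,b}\|h-a-b^\top Z\|^2,\tag{2}$$
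*where $a$ ranges over deterministic functions of time and $b$ over vectors. With the true weights, $T_n(U)$ is unbiased and has variance $\{\operatorname{Var}(R_1)+\|h\|^2\}/n$ at every law. Moreover,*
$$\operatorname{Var}(R_1)+\|h\|^2\le ER_1^2+\|h\|^2=E\sum_kw_k(R_k^2-R_{k+1}^2).\tag{3}$$

*Proof.* Let $M(t)=I(C\le t)-\int_0^tI(C\ge s)e^{\beta^\top Z}d\Lambda_0$. This is a martingale when $(Y,\delta^*)$ is included in the initial $\sigma$-field. Almost surely, $I(C\ge t_k)w_k=1-\int_0^{t_k}w\,dM$. With true weights, one patient therefore contributes $R_1-\int h\,dM$, which has the stated mean and variance. Since $dw=we^{\beta^\top Z}d\Lambda_0$,
$$\|h\|^2=E\sum_{k<K}R_{k+1}^2(w_{k+1}-w_k).$$
Summation by parts gives (3).

Put $s_0(t)=E(w^{-1}e^{\beta^\top Z})$ and $\bar z(t)=E(Zw^{-1}e^{\beta^\top Z})/s_0(t)$. The Cox information is $\mathcal I=\langle Z-\bar z,(Z-\bar z)^\top\rangle$. We use the following standard expansions (Andersen and Gill, 1982). For independent, identically distributed data with bounded covariates, a positive probability of remaining at risk, and nonsingular $\mathcal I$, the estimators $\widehat\beta$ and $\widehat\lambda_k$ are asymptotically linear with respective influence functions
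$$\psi=\mathcal I^{-1}\int(Z-\bar z)\,dM,\qquad \int_{t_k}^{t_{k+1}}\big(s_0^{-1}dM-\psi^\top\bar z\,d\Lambda_0\big).$$

The weights are smooth in $(\beta,\lambda_1,\dots,\lambda_{K-1})$. By the law of large numbers, the derivative of $T_n(U)$ in $\lambda_k$ tends to $E(R_{k+1}e^{\eta_k})$, and its derivative in $\beta$ tends to $\langle h,Z\rangle$. By Taylor expansion, fitting the weights adds $\int\Pi h\,dM$ to the influence function, where
$$\Pi h=s_0^{-1}E(hw^{-1}e^{\beta^\top Z})+\langle h,Z-\bar z\rangle^\top\mathcal I^{-1}(Z-\bar z).$$
This is the orthogonal projection of $h$ onto the functions $a+b^\top Z$, which proves (2). ∎

The $k$th denominator of $\widehat\mu_W$, divided by $n$, tends to $q_k$. Hence $\widehat\mu_W-\mu_W=T_n(U)+o_p(n^{-1/2})$ with $U_k=\delta_k^*(X_k-p_k)/q_k$. For this $U$,
$$R_k^2-R_{k+1}^2=K^{-2}U_k\Big(U_k+2\sum_{j>k}U_j\Big)$$
contains $2r-1$ products $U_kU_j$. Since $E(\delta_k^*\delta_j^*)\le q_kq_j/q$, each satisfies
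$$E(w_kU_kU_j)\le q^{-1}E\{w_k|X_k-p_k||X_j-p_j|\}.$$
The product of absolute values is at most $1$, and its mean is at most $1/4$ by the Cauchy–Schwarz inequality. Thus (3) gives two bounds:
$$q\sigma_W^2\le\frac14\sum_k\overline w_kd_k,\tag{4}$$
$$q\sigma_W^2\le\max_y\sum_kw_k(y)d_k.\tag{5}$$

### A.2 Lower bounds for all estimators

**Lemma 2.** *(i) For all $k$ and $y$, $w_k(y)u_k^2\le4V$. In particular, $4V\ge1$.*

*(ii) Fix a history $(y_1,\dots,y_{m-1})$. Suppose that $w_k(y')\ge v_k\ge0$ for every $k\ge m$ and every $y'$ beginning with that history. Then $\sum_{k\ge m}v_kd_k\le16V$.*

*Proof.* Fix $P$. Let $\mathcal F_k=\sigma(Y_1,\dots,Y_k)$ and $D_k=E(W\mid\mathcal F_k)-E(W\mid\mathcal F_{k-1})$. We first verify the classical information bound
$$V\ge B(P):=\sum_kE(w_kD_k^2).\tag{6}$$
We may assume $B(P)>0$. Since $w_k$ is $\mathcal F_{k-1}$-measurable, $dP_\theta=\prod_k(1+\theta w_kD_k)\,dP$ defines a probability law for small $|\theta|$. Its mean TIR $\mu(\theta)$ satisfies $\mu'(0)=B(P)$.

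Reveal $\delta^*$ and all readings up to discharge, which cannot increase the minimax risk. By (M1) and (M2), one patient's likelihood ratio is $\prod_{k:t_k\le C}(1+\theta w_kD_k)$. The score at zero is $\sum_kI(C\ge t_k)w_kD_k$. Its terms are orthogonal, so the Fisher information $I(\theta)$ satisfies $I(0)=B(P)$.

Take a smooth prior density $\varphi$ on $[-\varepsilon,\varepsilon]$ that vanishes at the endpoints and has finite Fisher information $J_\varphi$. The van Trees inequality (Gill and Levit, 1995) states that every estimator $T$ satisfies
$$\int E_\theta\{T-\mu(\theta)\}^2\varphi\,d\theta\ge\frac{(\int\mu'\varphi\,d\theta)^2}{n\int I\varphi\,d\theta+J_\varphi}.$$
Both $\mu'$ and $I$ are continuous at zero. Letting $n\to\infty$ and then $\varepsilon\to0$ proves (6).

For (i), follow $y$ before index $k$. Then let all remaining readings equal $0$, or all equal $y^*$, with probability $1/2$ each. This gives $D_k=\pm u_k/2$, and (6) applies.

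For (ii), follow the given history before index $m$. For $k\ge m$, set $Y_k=y^*(1+S_k)/2$, where $S_k\in\{-1,1\}$ is the following Markov chain. The sign $S_m$ is uniform. For $k>m$, $S_k$ is a fresh uniform sign with probability $1/(r+1)$, and equals $S_{k-1}$ otherwise. These renewal probabilities are those of the Feller coupling for random permutations (Arratia, Barbour and Tavaré, 2003).

A telescoping product gives $E(S_j\mid\mathcal F_k)=S_k(K-j+1)/r$ for $j\ge k\ge m$. Summing over $j$,
$$D_k=\frac{r+1}{4K}\{S_k-E(S_k\mid\mathcal F_{k-1})\}.$$
The term in braces has variance $1$ for $k=m$, and $1-r^2/(r+1)^2$ for $k>m$. Hence $ED_k^2\ge(2r+1)/(16K^2)\ge d_k/16$. Now apply (6). ∎

### A.3 Proof of Theorem 1

Part (a) follows from (4) and Lemma 2(ii) with $m=1$.

For the other parts, put $v=4V\ge1$, so that $w_k(y)\le v/u_k^2$. For any $A\ge1$,
$$\sum_k\min(A,u_k^{-2})\,d_k\le\int_0^1\min(A,1/x)\,dx=1+\log A.\tag{7}$$
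Since $\overline w_k\le v\min(1/\nu,u_k^{-2})$, inequalities (4) and (7) prove (c).

For (b), fix $y$ and write $w_k=w_k(y)$. We split the sum in (5) into three parts.

First, the indices with $w_k\le vL^2$ contribute at most $v(1+2\log L)$, by (7).

Second, the indices with $u_k^2\le\nu$ contribute at most $\nu^{-1}\nu\le v$.

Every remaining index satisfies $L<1/u_k<1/\nu$. Divide these indices into the groups
$$L\omega_i<1/u_k\le L\omega_{i+1},\qquad 0\le i<\log^*(1/\nu).$$
Consider a nonempty group, with smallest index $m$. Then $Lu_m\le1/\omega_i$ and $w_m>vL^2$. Every $k$ in the group has $w_k\le vL^2\omega_{i+1}^2$, so
$$0\le\log(w_k/w_m)\le2\omega_i.$$
Let $y'$ agree with $y$ before index $m$. Then $w_m(y')=w_m$, and (C2) gives
$$\log\frac{w_k(y')}{w_m}=\sum_{j=m}^{k-1}\lambda_je^{\eta_j(y')}\ge e^{-Lu_m}\log\frac{w_k}{w_m}\ge\log\frac{w_k}{w_m}-2.$$
Apply Lemma 2(ii) with $v_k=e^{-2}w_k$ on the group and $v_k=0$ elsewhere. It shows that the group contributes at most $16e^2V$.

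Adding the three parts yields
$$\sum_kw_kd_k\le V\{8+8\log L+16e^2\log^*(1/\nu)\},$$
and (5) completes the proof. ∎

### A.4 Properties of the examples

The function $f_*$ is continuous and piecewise smooth. Let $\chi=-(\log f_*)'$. It vanishes on $(0,1)$ and satisfies $\chi(x)=\{1+\chi(\log x)\}/x$ almost everywhere on $(1,\infty)$. Thus $\chi(x)=1/x$ on $(1,e)$, and by induction $0\le\chi\le2/e$ beyond $e$.

It follows that both choices of $f$ are nonincreasing, and that (1) gives
$$1\le(1-t)\lambda_0(t)\le2.\tag{8}$$
Also, $f_*(x)\le1/x$ for $x\ge1$.

Put $F(x)=\int_0^xf$. For $f=f_*$, a change of variable gives
$$F(e^x)=F(x)+1\qquad(x\ge0).\tag{9}$$
In that case $F(\omega_i)=i+1$, so $F(\log K)=F(K)-1\ge\log^*K-1$. For $f=1$, $F(\log K)=\log K$.

Write $\ell_k=\ell(t_k)$. In all five designs, $\overline w_k=e^{\Lambda_0(t_k)}=f(\ell_k)/u_k^2$. We have
$$\ell_{k+1}-\ell_k\le\frac{d_k}{u_k^2}=\frac{2r-1}{r^2}\le2(\ell_k-\ell_{k-1}),\tag{10}$$
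where the left inequality is for $k<K$ and the right one is for $k>1$. The left one is $\log2\le3/4$ when $r=2$, and follows from $\log\{r/(r-1)\}\le1/(r-1)$ when $r\ge3$. The right one follows from $\log(1+x)\ge x-x^2/2$. Since $f$ is nonincreasing,
$$Q:=\sum_k\overline w_kd_k\ge F(\log K).\tag{11}$$

Let $\pi(t)=e^{-\Lambda_0(t)}$, and let $u(t)=u_{k+1}$ on $(t_k,t_{k+1}]$. Summation by parts gives
$$\int_0^{t_K}u^2\pi^{-1}d\Lambda_0=Q-1.\tag{12}$$

Although $Q$ diverges with $K$, the following pathwise sum stays bounded.

**Lemma 3.** *Let $x_k\in\{0,1\}$ and $z_k\ge gx_k$. Form the weights $w_k$ from (1) with $\beta=-\alpha$, using either the running average of $z$ with $f=f_*$, or the running maximum of $z$ with $f=1$. If $R_k=K^{-1}\sum_{j\ge k}x_j$, then*
$$H:=\sum_kw_k(R_k^2-R_{k+1}^2)\le6+2/c.$$

*Proof.* Let $\rho=R_1$, which we may assume positive. Indices with $u_k\ge\rho/2$ have $w_k\le4/\rho^2$, and together contribute at most $4$. Let $m$ be the last such index. We may assume $m<K$.

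For $j\ge m$,
$$K^{-1}\sum_{i\le j}x_i\ge\rho-u_{j+1}>\rho/2.$$
So the running average is at least $g\rho/2$, and the running maximum is at least $g$. Hence $e^{\eta_j}\le1-\varepsilon$ for $j\ge m$, with $\varepsilon=c$ for the maximum and $\varepsilon=c\rho$ for the average. The latter uses concavity of $\rho\mapsto1-e^{-\alpha g\rho/2}$.

By (8), $\lambda_j\ge\ell_{j+1}-\ell_j$. Therefore
$$w_k\le\overline w_k\exp\{-\varepsilon(\ell_k-\ell_m)\}\qquad(k>m).$$
Since $R_k^2-R_{k+1}^2\le d_k$, inequality (10) and monotonicity show that the indices $k>m$ contribute at most
$$2\int_{\ell_m}^\infty f(x)e^{-\varepsilon(x-\ell_m)}dx.$$
For the maximum, this equals $2/c$.

For the average, $u_m\le2u_{m+1}<\rho$, so $\varepsilon\ge ce^{-\ell_m}$. Split the integral at $e^{\ell_m}$. The first piece is at most $1$, by (9). The second is at most $f_*(e^{\ell_m})/\varepsilon\le1/c$. Altogether, $H\le4+2(1+1/c)$. ∎

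### A.5 Proofs of Theorem 2 and Corollary 1

Let $P_0$ put mass $1/2$ on each of the constant trajectories $0$ and $y^*$. For $\widehat\mu_W$ at this law, Lemma 1 applies with $U_k=X_k-1/2$, so that $R_k=\pm u_k/2$.

*Part (a).* By symmetry, the projection in (2) is zero. Thus
$$\sigma_W^2(P_0)=\frac Q4=\frac14\sum_{r=1}^K\frac{2r-1}{r^2}\sim\frac12\log K.$$
Let $J$ be the index of a patient's last observed reading. It is independent of $Y$, and $\Pr(J=k)=d_k$. The variable $1/2+(X_J-1/2)/(Kd_J)$ is unbiased for $\mu_W$ under every $P$. Averaging it over patients shows that
$$V\le\frac14\sum_k\frac1{K^2d_k}=\frac14\sum_{r=1}^K\frac1{2r-1}\sim\frac18\log K.$$
Hence $\liminf\kappa\ge4$, and Theorem 1(a) gives the limit.

*Part (b).* The upper bounds follow from Lemmas 1 and 3 with $U_k=x_k=X_k$ and $z_k=Y_k$. The version with true weights bounds $V$.

Under $P_0$, either covariate is constantly $0$ or constantly $y^*$, so $P_0$ is regular. Put $\gamma=e^{-\alpha y^*}\in[e^{-\alpha},1)$. The squared norm in (2) integrates the two trajectories against
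$$\tfrac12\pi\,d\Lambda_0\qquad\text{and}\qquad\tfrac12\gamma\pi^\gamma d\Lambda_0.$$
Both measures dominate $\frac12\gamma\pi\,d\Lambda_0$. The values of $h$ on the two trajectories differ by $\Delta=u(\pi^{-1}+\pi^{-\gamma})/2$, which lies between $u/(2\pi)$ and $u/\pi$. The inequality $x^2+y^2\ge(x-y)^2/2$ eliminates the function $a$ from (2) and gives
$$\sigma_W^2(P_0)\ge\frac\gamma4\min_{b\in\mathbb R}\int_0^{t_K}(\Delta-b)^2\pi\,d\Lambda_0.$$
By (12), (8) and $u(t)\le1-t$,
$$\int\Delta^2\pi\,d\Lambda_0\ge\frac{Q-1}4,\qquad\int\Delta\pi\,d\Lambda_0\le2,\qquad\int\pi\,d\Lambda_0=1-\nu\ge\frac12.$$
The minimum is therefore at least $(Q-1)/4-8$. Hence $\sigma_W^2(P_0)\ge(Q-33)/(16e^\alpha)$, and (11) gives both claims.

*Part (c).* We have $K\le1/\nu\le K^2\le e^K$. Thus $\log(1/\nu)\asymp\log K$, and $\log^*(1/\nu)$ differs from $\log^*K$ by at most one. Combine part (b) with Theorem 1. ∎

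*Proof of Corollary 1.* The upper bound is Theorem 1. For the lower bound we use three designs, each satisfying (C1) and (C2) with the given $\nu$ and $L$. Below, $c_1,c_2>0$ depend only on $g$.

- With no discharge and no covariate, $\sup_P\sigma_W^2=V=1/4$, so $\kappa=1$.
- Design (II) with $\alpha=1$ and $K=\lfloor\nu^{-1/2}\rfloor$ has $\kappa\ge c_1\log^*(1/\nu)-c_2$.
- If $L\ge2$, design (III) with $\alpha=1$ and $K=\lfloor\min(L,\nu^{-1/2})\rfloor$ has $\kappa\ge c_1\min\{\log L,\log(1/\nu)\}-c_2$.

The largest of these bounds has the required order. ∎

### A.6 Proof of Theorem 3

*Part (a).* Take $U_1=KX_1$ and $U_k=X_k-X_1$ for $k\ge2$. Then $R_1=W$, and $T_n(U)$ is the estimator centered at each patient's first reading. Along any trajectory, the nonzero values of $X_k-X_1$ all have the same sign.

Apply Lemma 3 with $x_k=|X_k-X_1|$ and $z_k=|Y_k-Y_1|$. For $k\ge2$, its tail sums agree up to sign with those of $U$, so $\|h\|^2\le EH$. Using true weights,
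$$V\le\tfrac14+\max_yH\le7+2/c.\tag{13}$$

Now put mass $p<1/2$ on each of the constant trajectories $0$ and $y^*$, and the remaining mass on $(0,y^*,\dots,y^*)$. This law is regular because $Z_2$ is nonconstant and $K\ge3$.

For $\widehat\mu_\xi$, Lemma 1 applies with $U_k=X_k-\xi_k$. Both constant trajectories have $Z=0$, and their values of $h$ differ by $u/\pi$ whatever $\xi$ is. Keeping only these two trajectories in (2), and using (12), shows that the asymptotic variance is at least
$$\frac p2\int_0^{t_K}u^2\pi^{-1}d\Lambda_0=\frac p2(Q-1).\tag{14}$$
Take $p=1/3$ and use (11).

*Part (b).* For $K\ge3$, start from (III′) with $\alpha=K$. Put $A=\log K$ and increase $\lambda_1$ by $\log A$. Then $\overline w_k=A/u_k^2$ for $k\ge2$, so
$$1/\nu=AK^2,\qquad Q\sim2A\log K.$$
The derivations of (12), (14) and the first inequality in (13) do not depend on the baseline hazard.

If $X_k=X_1$ for all $k$, then $H=0$. Otherwise, let $m$ be the first index with $X_m\ne X_1$. We have $Z_j\ge g$ for $j\ge m$, so every weight on this trajectory is at most
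$$\overline w_m\exp\{e^{-Kg}\log(1/\nu)\}=\overline w_m\{1+o(1)\},$$
uniformly over trajectories. Since $K^{-1}\sum_kx_k\le u_m$, it follows that $H\le A\{1+o(1)\}$. Hence $V\le A\{1+o(1)\}$.

Taking $p=(1-1/K)/2$ and $\xi_k=p_k$ in (14) gives $\sigma_W^2\ge\{1/2-o(1)\}A\log K$. Finally, $\log(1/\nu)\sim2\log K$, so $\kappa\ge\{1/4-o(1)\}\log(1/\nu)$. ∎

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Annals of Statistics* **10**, 1100–1120.

Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

Arratia, R., Barbour, A. D. and Tavaré, S. (2003). *Logarithmic Combinatorial Structures: A Probabilistic Approach*. European Mathematical Society.

Bang, H. and Tsiatis, A. A. (2000). Estimating medical costs with censored data. *Biometrika* **87**, 329–343.

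Berrett, T. B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.

Elias, P. (1975). Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory* **21**, 194–203.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *International Conference on Machine Learning*.

Khan, S. and Ugander, J. (2023). Adaptive normalization for IPW estimation. *Journal of Causal Inference* **11**.

Liu, Y., Bacon, P.-L. and Brunskill, E. (2020). Understanding the curse of horizon in off-policy evaluation via conditional importance sampling. *International Conference on Machine Learning*.

Rissanen, J. (1983). A universal prior for integers and estimation by minimum description length. *Annals of Statistics* **11**, 416–431.

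Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, 297–331. Birkhäuser.

van der Laan, M. J. and Robins, J. M. (2003). *Unified Methods for Censored Longitudinal Data and Causality*. Springer.

Wang, Y.-X., Agarwal, A. and Dudík, M. (2017). Optimal and adaptive off-policy evaluation in contextual bandits. *International Conference on Machine Learning*.

Yu, Q., Umpierrez, G. E. and Peng, L. (2024). Time-in-range analyses of functional data subject to missing with applications to inpatient continuous glucose monitoring. arXiv:2410.03091.

Yu, Q., Umpierrez, G. E. and Peng, L. (2026). Prediction of time-in-range from time-series data with missingness: an application to inpatient continuous glucose monitoring. arXiv:2612.19365.
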